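# How Much Is a Bit? An Iterated Logarithm for Information-Directed Sampling with Independent Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-directed sampling (IDS) has a Bayesian regret bound of order $\sqrt{KT\log K}$ when it measures information by Shannon entropy, and of order $\sqrt{KT}$ when it uses Tsallis entropy. We ask what Shannon entropy actually costs when the $K$ arms are Bernoulli with independent means. For every horizon $T\ge K\log^6K$, we show that the worst case regret over all such priors is of order $\sqrt{KT\log\log K}$. If the means lie in $[1/4,3/4]$, the worst case is of order $\min\{T,\sqrt{KT\log\log K}\}$ at every horizon.

## 1 Introduction

We study a Bayesian bandit with $K$ Bernoulli arms whose means are independent under the prior. An agent plays one arm in each of $T$ rounds, and must weigh the reward an arm offers now against what it reveals.

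Information-directed sampling [10] does so by minimizing the ratio of squared expected regret to information gain. With Shannon entropy, its regret is at most $\sqrt{KT\log(K)/2}$. With Tsallis entropy, the bound is $\sqrt{2KT}$, which has the minimax order [6, 9]. Devraj, Van Roy and Xu [6] found the two versions nearly indistinguishable in simulations, including simulations with independent arms. They suggested that the extra logarithm might come from the analysis alone.

Independence limits what an agent can learn, since a reward says nothing about the mean of any other arm. The bounds above make no use of this. We ask how much of the logarithm survives under independence, and we find the following.

(i) For every product prior, Shannon-IDS has regret $O(\sqrt{KT\log\log K}+K\log^3K)$. The second term is absent if the means lie in $[1/4,3/4]$.

(ii) The iterated logarithm is necessary. For some product priors with means in $[1/4,3/4]$, Shannon-IDS is worse than both Tsallis-IDS and Thompson sampling by a factor of order at least $\sqrt{\log\log K}$.

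(iii) Some additive term is also necessary. If means may be close to zero, regret can grow linearly up to a horizon of order $K\log K/\log\log K$.

### Literature Review

IDS and its Shannon entropy bound are due to Russo and Van Roy [10, 11]. Lattimore and Szepesvári [9] extended the information ratio to general potentials and obtained the Tsallis bound. To our knowledge, $\sqrt{KT\log K}$ is the best published order for Shannon-IDS that holds for all product priors.

The closest work is [6]. It shows that a uniform bound on the Shannon information ratio cannot remove the logarithm. By letting the ratio vary with time, it recovers the order $\sqrt{KT}$ for Thompson sampling on one family of priors. It also asks whether Shannon-IDS always attains this order, and whether Tsallis-IDS is ever provably better. Finding (ii) shows that the answers are no and yes, already for independent Bernoulli arms.

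Iterated logarithms are familiar in sequential testing [7]. Chen and Li [5] showed that a factor $\log\log K$ is needed in best arm identification, and their gap-entropy conjecture was recently proved in [1]. Our lower bound borrows their idea of placing equal complexity at many gap scales, along with a change of measure over disjoint ranges of sample counts. The summation over scales in our upper bound is modeled on good-$\lambda$ inequalities [4].

## 2 Problem Formulation

Let $K\ge16$. Under a *product prior*, the means $\theta_1,\dots,\theta_K\in[0,1]$ are independent, with arbitrary and possibly different laws. We call such a prior *interior* if all means lie in $[1/4,3/4]$. Given the means, the rewards $R_{t+1,a}\sim\mathrm{Bernoulli}(\theta_a)$ are independent. Write $R_*=\max_a\theta_a$.

To break ties, give each arm an independent unobserved label $\zeta_a$ with a continuous law. Order the pairs $X_a=(\theta_a,\zeta_a)$ lexicographically, and let $A_*$ be the index of the largest pair $X_*$. This covers both uniformly random tie-breaking and tie-breaking by index.

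### 2.1 Policy and Bayesian Regret

In round $t\ge0$, a policy $\pi$ draws $A_t$ from a distribution $\pi_t$ determined by the history $H_t$, and observes $R_{t+1,A_t}$. Its Bayesian regret is
$$\mathrm{Regret}(T,\pi)=\mathbb E\sum_{t<T}(R_*-\theta_{A_t}).$$
We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $H_t$. The pairs $X_a$ remain independent under $\mathbb P_t$.

### 2.2 Notations and Definitions

Define
$$p_t(i)=\mathbb P_t(A_*=i),\qquad \mu_t(a)=\mathbb E_t\theta_a,\qquad \mu_t(a|i)=\mathbb E_t[\theta_a\mid A_*=i],$$
$$\Delta_t(a)=\mathbb E_tR_*-\mu_t(a),\qquad D_t=\min_a\Delta_t(a).$$
Let $\mathrm{kl}(x,y)$ be the relative entropy between Bernoulli laws, and let
$$h^2(x,y)=(\sqrt x-\sqrt y)^2+(\sqrt{1-x}-\sqrt{1-y})^2 .$$
We use three information gains, with sums taken over $p_t(i)>0$:
$$\begin{aligned}
g_t(a)&=\textstyle\sum_i p_t(i)\,\mathrm{kl}\big(\mu_t(a|i),\mu_t(a)\big) &&\text{(Shannon)},\\
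s_t(a)&=\textstyle\sum_i \sqrt{p_t(i)}\;h^2\big(\mu_t(a|i),\mu_t(a)\big) &&\text{(Tsallis)},\\
u_t(a)&=\textstyle\sum_i p_t(i)\,h^2\big(\mu_t(a|i),\mu_t(a)\big) &&\text{(Hellinger)}.
\end{aligned}$$
Functions of an arm extend linearly to distributions over arms. The first two gains are the expected one-step decreases of $-\sum_ip_t(i)\log p_t(i)$ and $2\sum_i\sqrt{p_t(i)}$. Hence, for every policy [9, 11],
$$\mathbb E\sum_t g_t(\pi_t)\le\log K,\qquad \mathbb E\sum_t s_t(\pi_t)\le2\sqrt K.\tag{1}$$

### 2.3 Information Ratio and Information-Directed Sampling

Shannon-IDS, denoted $\pi^{\mathrm{NDS}}$, takes $\pi_t$ to be any minimizer of $\Delta_t(\pi)^2/g_t(\pi)$, where $0/0=0$. Tsallis-IDS uses $s_t$ in place of $g_t$. By [10, 11], Shannon-IDS satisfies
$$\Delta_t(\pi_t)^2\le \tfrac K2\, g_t(\pi_t).\tag{2}$$

Suppose $D_t>0$, and let $\Gamma_t$ be the minimal ratio. Then $\pi_t$ minimizes $\Delta_t(\pi)^2-\Gamma_tg_t(\pi)$ over the simplex. The first-order conditions are
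$$g_t(a)\le g_t(\pi_t)\left(\frac{2\Delta_t(a)}{\Delta_t(\pi_t)}-1\right),\quad\text{with equality if }\pi_t(a)>0.\tag{3}$$
In particular $\Delta_t(\pi_t)\le2D_t$, as observed in [8], and this also holds when $D_t=0$. A second consequence of (3) is
$$\pi_t(a)>0\ \text{ and }\ \mu_t(b)\ge\mu_t(a)\quad\Longrightarrow\quad g_t(b)\le g_t(a).\tag{4}$$

## 3 Independent Arms and Bayesian Regret

Throughout, $c$, $C$ and $K_0$ are positive absolute constants.

**Theorem 3.1.** *For every product prior and every $T\ge1$,*
$$\mathrm{Regret}(T,\pi^{\mathrm{NDS}})\le C\sqrt{KT\log\log K}+K\log^3K .$$
*If the prior is interior, the second term can be omitted.*

**Theorem 3.2.** *For all $K\ge K_0$ and $T\ge1$, there is a finitely supported interior product prior for which*
$$\mathrm{Regret}(T,\pi^{\mathrm{NDS}})\ge c\min\big\{T,\sqrt{KT\log\log K}\big\}.$$

Both results hold however IDS chooses among minimizers. They are proved in Appendices A and D, and together they give the following.

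**Corollary 3.3.** *Let $K\ge K_0$. The worst case regret of Shannon-IDS over interior product priors is $\Theta(\min\{T,\sqrt{KT\log\log K}\})$. Over all product priors, it is $\Theta(\sqrt{KT\log\log K})$ whenever $T\ge K\log^6K$.*

By comparison, Tsallis-IDS and Thompson sampling have regret $O(\sqrt{KT})$ for every prior [3, 6, 9].

## 4 A Hard Example

The prior behind Theorem 3.2 has two kinds of uncertain arms. *Long shots* must be explored to achieve low regret. *Decoys* have almost identical means, but one of them may be optimal, so Shannon entropy rewards the agent for telling them apart.

**Example 4.1.** Let $K$ be large and $T\ge K\log\log K$. Put
$$J=\lfloor\sqrt{\log K}\rfloor,\qquad M=J^{2J},\qquad S=\frac{480\,T}{\log J},\qquad \varepsilon^2=\frac K{6000\,S}.$$
For $1\le j\le J$, let $\omega_j$ be proportional to $J^{-2j}$, with $\sum_j\omega_j=1-3/M$. Set $\delta_j^2=MJ\omega_j/S$. The arms are independent and of three types.

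- There are $M$ decoys. Each is *top*, with mean $1/2$, with probability $3/M$. It has mean $1/2-\delta_j$ with probability $\omega_j$.
- One arm has the known mean $1/2-\delta_J/2$.
- The other $K-M-1$ arms are long shots. Each is *high*, with mean $1/2+\varepsilon$, with probability $1/K$. Otherwise it has mean $1/2-\varepsilon$.

In outline, some decoy offers a gain of order at least $1/S$ until a top decoy is identified. This exceeds the gain of any long shot. Because the scale of each gap is unknown, identification takes order $S\log J$ rounds. Throughout that time Shannon-IDS ignores the long shots, and loses order $\varepsilon$ per round.

## 5 Accounting for Information Arm by Arm

Inequalities (1) and (2) allow order $K\varepsilon^{-2}\log K$ rounds with regret above $\varepsilon$. Theorem 3.1 rests on a better count. Call $\varepsilon>0$ *admissible* if $\varepsilon\le(\log K)^{-2}$, or if the prior is interior and $\varepsilon\le1$.

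**Proposition 5.1.** *For every product prior and admissible $\varepsilon$, Shannon-IDS satisfies*
$$\mathbb E\,\#\{t<T: D_t\ge4\varepsilon\}\le \frac{CK}{\varepsilon^2}\log\log(K+T\varepsilon^2).$$

Here is the intuition. Consider an arm that has been played $n$ times, has stayed informative, and is optimal with probability $p$. Its gain should be at most about $p/n$, up to an iterated logarithm. If it is played only while its gain exceeds $G$, then $n$ is at most about $p/G$. These probabilities sum to one over the arms.

There are two obstacles. First, $p$ changes when other arms are played. We use independence to replace it by a weight that depends on one arm's rewards only. Second, IDS may mix an informative arm with a nearly greedy arm that reveals little. The next result bounds the number of such plays, with no logarithmic loss.

**Proposition 5.2.** *For every product prior and admissible $\varepsilon$, Shannon-IDS satisfies*
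$$\mathbb E\,\#\Big\{t<T: D_t\ge\varepsilon,\ u_t(A_t)<\frac{\varepsilon^2}{8K}\Big\}\le \frac{CK}{\varepsilon^2}.$$

The proof, in Appendix C, charges these plays mainly to the *Tsallis* information collected by Shannon-IDS.

## 6 Example: Rare Rewards and Short Horizons

The additive term in Theorem 3.1 cannot simply be deleted.

**Example 6.1.** Let $\eta=24\log\log K/\log K$. There are $\lceil K/2\rceil$ decoys, each with mean $\eta$ with probability $1/K$ and mean $0$ otherwise. The other arms are long shots, each with mean $1$ with probability $1/K$ and mean $\eta/2$ otherwise. All arms are independent.

**Proposition 6.2.** *In Example 6.1, if $K\ge K_0$ and $T\le K\log K/(48\log\log K)$, then $\mathrm{Regret}(T,\pi^{\mathrm{NDS}})\ge T/5$.*

One success from a decoy would reveal order $\log K$ nats, and this prospect keeps the agent away from the long shots. The proof is in Appendix E.

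## 7 Conclusion

For independent Bernoulli arms and long horizons, the worst case price of Shannon entropy is a factor of order $\sqrt{\log\log K}$. This factor is unbounded, but it grows too slowly to be visible in experiments such as those of [6]. We have not optimized constants, and the lower bounds require very large $K$. Three questions remain.

(i) The best additive term in Theorem 3.1 has order between $K\log K/\log\log K$ and $K\log^3K$. What is it?

(ii) Example 4.1 uses arms with different priors. Does the iterated logarithm persist when the means are identically distributed?

(iii) Does the same rate hold for Gaussian rewards?

## References

[1] P. M. Aronow, N. Kallus, and P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

[2] L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4(3), 1998.

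[3] S. Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson sampling. In *CISS*, 2014.

[4] D. L. Burkholder. Distribution function inequalities for martingales. *Annals of Probability*, 1(1), 1973.

[5] L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

[6] A. M. Devraj, B. Van Roy, and K. Xu. A bit better? Quantifying information for bandit learning. arXiv:2102.09488, 2021.

[7] R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35(1), 1964.

[8] J. Kirschner, T. Lattimore, and A. Krause. Information directed sampling for linear partial monitoring. In *COLT*, 2020.

[9] T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. In *COLT*, 2019.

[10] D. Russo and B. Van Roy. Learning to optimize via information-directed sampling. *Operations Research*, 66(1), 2018.

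[11] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

# Appendix

## Overview of the Appendix

Appendix A derives Theorem 3.1 and Proposition 5.1 from two lemmas and Proposition 5.2. The lemmas are proved in Appendix B, and Proposition 5.2 in Appendix C. Appendices D and E contain the lower bounds.

## Notations

The function $h$ is a metric, and $h^2$ is jointly convex. We use the elementary bounds
$$(x-y)^2\le h^2(x,y)\le2|x-y|,\qquad h^2(x,y)\le \mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)},\tag{5}$$
$$h^2(x,y)\ge x/6\quad\text{if }y\le x/3,\tag{6}$$
$$\mathrm{kl}(x,y)\le(2+\log\beta)\,h^2(x,y)\quad\text{if }\max\Big\{\frac xy,\frac{1-x}{1-y}\Big\}\le\beta.\tag{7}$$
Inequality (7) appears in [2]. It follows from $z\log z-z+1\le(2+\log_+z)(\sqrt z-1)^2$.

*Ville's inequality* states that a nonnegative supermartingale satisfies $\mathbb P(\sup_nZ_n\ge z)\le\mathbb EZ_0/z$.

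Distribution functions of $X_a$ and $X_*$ refer to the lexicographic order. Since the labels are continuous, each of these variables becomes uniform on $[0,1]$ when its own distribution function is applied to it. We write $\Psi_t(x)=\mathbb P_t(X_*\le x)$.

When we study a single arm, we drop its index and let $Y_1,Y_2,\dots$ be its successive rewards, drawn in advance. Let $\mathcal F_n$ be generated by $Y_1,\dots,Y_n$, all rewards of the other arms, and the agent's randomization. Write $\mathbb E^n=\mathbb E[\,\cdot\mid\mathcal F_n]$. If the arm has been played $n$ times before round $t$, its pair $X$ has the same law under $\mathbb E^n$ as under $\mathbb E_t$. The number of its plays before any stopping time of the history is an $(\mathcal F_n)$-stopping time.

## A Proof of the Upper Bound

**Proof of Theorem 3.1.** Let $L=\log\log K$ and $\varepsilon_j=2^j\sqrt{KL/T}$ for $j\ge0$. Let $\varepsilon_*$ be the largest admissible value. We split the rounds according to $D_t$, and use $D_t\le\Delta_t(\pi_t)\le2D_t$.

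Rounds with $D_t<4\varepsilon_0$ contribute at most $8\varepsilon_0T=8\sqrt{KTL}$.

Rounds with $D_t\ge4\varepsilon_*$ do not occur for interior priors. For other priors, (2) gives $\Delta_t(\pi_t)\le Kg_t(\pi_t)/(8\varepsilon_*)$ in these rounds. By (1), they contribute at most $K\log^3K$.

Every other round has $4\varepsilon_j\le D_t<8\varepsilon_j$ for some admissible $\varepsilon_j$. By Proposition 5.1, these rounds contribute at most
$$\sum_{j\ge0}16\varepsilon_j\cdot\frac{CK}{\varepsilon_j^2}\log\log(K+4^jKL)\le\frac{C'K}{\varepsilon_0}\sum_{j\ge0}2^{-j}(L+j)=O(\sqrt{KTL}).\qquad\blacksquare$$

The proof of Proposition 5.1 uses two lemmas. In both, a prime denotes an independent draw from the current posterior.

**Lemma A.1.** *For every product prior, $u_t(a)\le11\,\mathbb E_t\big[\Psi_t(X_a)\,h^2(\theta_a,\theta_a')\big]$.*

**Lemma A.2.** *Fix one arm, a nondecreasing measurable function $w$ with values in $[0,1]$, and numbers $G>0$ and $\varepsilon\in(0,1]$. Put*
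$$\mu_n=\mathbb E^n\theta,\qquad W_n=\mathbb E^n w(X),\qquad I_n=\mathbb E^n\big[w(X)h^2(\theta,\theta')\big].$$
*Let $N\le T$ be a stopping time such that $\mu_n\le1-\varepsilon$ for all $n<N$. Let $B=\#\{n<N:I_n<G\}$. Then*
$$\mathbb EN\le C\log\log(K+T\varepsilon^2)\left(\frac1{\varepsilon^2}+\mathbb EB+\frac{W_0+1/K}{G}\right).$$

**Proof of Proposition 5.1.** Take $w=\sqrt{\Psi_0}$. Since $\Psi_0(X_*)$ is uniform, independence gives $\prod_a\mathbb P(w(X_a)\le v)=v^2$. Using $1-z\le\log(1/z)$, we obtain
$$\sum_a\mathbb Ew(X_a)=\int_0^1\sum_a\mathbb P(w(X_a)>v)\,dv\le\int_0^12\log(1/v)\,dv=2.\tag{8}$$
The martingale $Q_t=\mathbb E_t[1/w(X_*)]$ has $Q_0=2$, and Markov's inequality gives $\Psi_t(x)\le Q_tw(x)$.

Let $\tau$ be the first $t$ at which $t=T$, $D_t<\varepsilon$, or $Q_t>4$. Apply Lemma A.2 to each arm $a$, with $G=\varepsilon^2/(352K)$ and with $N$ the number of its plays before $\tau$. The hypothesis holds because $1-\mu_t(a)\ge D_t\ge\varepsilon$ for $t<\tau$.

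If $t<\tau$ and $a$ has been played $n$ times, Lemma A.1 gives $u_t(a)\le44I_n$. So each play counted by $B$ is also counted in Proposition 5.2. Summing over arms and using (8),
$$\mathbb E\tau\le V:=CK\varepsilon^{-2}\log\log(K+T\varepsilon^2).$$

It remains to count the rounds from $\tau$ onward. The process $D_t$ is a minimum of nonnegative martingales, hence a supermartingale. By Ville's inequality, $Q_t$ ever exceeds $4$ with probability at most $1/2$. Likewise, given $D_\tau<\varepsilon$, the process $D_t$ later reaches $4\varepsilon$ with probability at most $1/4$. Thus a round $t\in[\tau,T)$ with $D_t\ge4\varepsilon$ exists with probability at most $3/4$.

From the first such round, the agent runs Shannon-IDS on a new product prior, for which $\varepsilon$ is still admissible. Let $U\le T$ be the supremum of the expectation in the proposition over all such priors and all choices of minimizers. We have shown $U\le V+\frac34U$, so $U\le4V$. $\blacksquare$

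## B Proofs of Lemmas A.1 and A.2

**Proof of Lemma A.1.** Work under $\mathbb P_t$, and drop the indices $t$ and $a$. Let $F$ be the distribution function of $X$, and put $r(z)=\mathbb Eh^2(z,\theta')$.

For a threshold $y$, let $q=\mathbb P(X>y)$. Let $\mu_+$ and $\mu_-$ be the means of $\theta$ given $X>y$ and given $X\le y$. Omitting any term of weight zero, define
$$f(y)=q\,h^2(\mu_+,\mu)+(1-q)\,h^2(\mu_-,\mu).$$
Let $\widetilde X$ be the largest pair among the other arms. Their pairs, together with $\mathbf 1\{X>\widetilde X\}$, determine $A_*$. Convexity and independence therefore give $u\le\mathbb Ef(\widetilde X)$.

We claim that
$$f(y)\le11\,\mathbb E[r(\theta)F(X);\,X>y].\tag{9}$$
Integrating (9) over $y=\widetilde X$ proves the lemma, since $F(x)\,\mathbb P(\widetilde X<x)=\Psi(x)$.

Suppose first that $q\le1/2$. Joint convexity gives $q\,h^2(\mu_+,\mu)\le\mathbb E[r(\theta);X>y]$. Since $\mu=q\mu_++(1-q)\mu_-$, it also gives
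$$(1-q)h^2(\mu_-,\mu)\le q(1-q)h^2(\mu_-,\mu_+)\le\mathbb E[h^2(\theta,\theta');\,X>y\ge X']\le\mathbb E[r(\theta);X>y].$$
As $F(X)\ge1/2$ on $\{X>y\}$, (9) holds with constant $4$.

Suppose now that $q>1/2$. Convexity and the triangle inequality give $f(y)\le\mathbb Eh^2(\theta,\theta')\le4r(z)$ for every $z$. Moreover,
$$\mathbb E[F(X);X>y]=\tfrac12\big(1-(1-q)^2\big)\ge\tfrac38.$$
So (9) holds with constant $32/3$. $\blacksquare$

**Proof of Lemma A.2.** Write $w$ for $w(X)$, and put
$$\overline W=W_0+1/K,\qquad \Lambda=2\log(K+T\varepsilon^2),\qquad \ell=9\log(8\Lambda^2).$$
Call $n$ *informative* if $I_n\ge G$. Fix a power of two $x\ge8\ell/\varepsilon^2$. We bound $\mathbb P(N\ge4x)$ and then sum over $x$.

*Step 1: Reaching the scale $x$.* Let $\hat\theta_n$ be the mean of $Y_1,\dots,Y_n$. The maximal Chernoff bound, which is Ville's inequality applied to a likelihood ratio on each side of $\theta$, states that
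$$\mathbb P\big(\exists n\ge x:\mathrm{kl}(\hat\theta_n,\theta)>z\mid X\big)\le2e^{-xz}.$$
By (5), the variable $\Xi=\frac x2\sup_{n\ge x}h^2(\hat\theta_n,\theta)$ therefore satisfies $\mathbb E[\Xi\mid X]\le1$ and $\mathbb E[e^\Xi\mid X]\le3$. The triangle inequality through $\hat\theta_n$ gives
$$I_n\le\frac4x\big(\mathbb E^n[w\Xi]+W_n\mathbb E^n\Xi\big),\qquad n\ge x.\tag{10}$$
We use the bound $\xi\le\log A+e^\xi/A$, valid for all $A>0$. Taking $A=K$,
$$xI_n\le4\,\mathbb E^n\big[w\Xi+w\log K+e^\Xi/K\big].$$
The right side is a nonnegative martingale with mean at most $12\Lambda\overline W$. Let $m$ be the first informative time $n\ge x$. Ville's inequality gives
$$\mathbb P(m<\infty)\le12\Lambda\overline W/(Gx).\tag{11}$$

*Step 2: A sharper bound from fresh rewards.* On $\{m<\infty\}$, define $\widetilde\Xi$ like $\Xi$, but from the rewards $Y_{m+1},Y_{m+2},\dots$. Then $\mathbb E[e^{\widetilde\Xi}\mid\mathcal F_m,X]\le3$. By (11), the martingale
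$$Z_n=\mathbb E^n\Big[\Big(1+\frac w{Gx}\Big)e^{\widetilde\Xi}\,\mathbf 1\{m<\infty\}\Big]$$
has mean at most $39\Lambda\overline W/(Gx)$. Let $\rho$ be the first $n$ with $Z_n>\Lambda^2$. Then
$$\mathbb P(\rho<\infty)\le\frac{39\overline W}{\Lambda Gx}.\tag{12}$$
For $m+x\le n<\rho$, inequality (10) holds with $\widetilde\Xi$ in place of $\Xi$. Taking $A=8\Lambda^2$ gives
$$\mathbb E^n\widetilde\Xi\le\log A+\tfrac18,\qquad \mathbb E^n[w\widetilde\Xi]\le W_n\log A+\tfrac18Gx.$$
Hence $I_n\le G/2+\ell W_n/x$. Put $\lambda=Gx/(8\ell)$. For $m+x\le n<\rho$, we conclude that
$$W_n<4\lambda\ \Rightarrow\ I_n<G,\qquad\qquad W_n\ge4\lambda\ \Rightarrow\ I_n\le2\ell W_n/x\le\varepsilon W_n/4.\tag{13}$$

*Step 3: The weight cannot fall without uninformative plays.* When $W_n>0$, let $\nu_n=\mathbb E^n[w\theta]/W_n$. Both $w$ and $\theta$ are nondecreasing in $X$, so $\nu_n\ge\mu_n$. By Bayes' rule, $W_{n+1}/W_n$ equals $\nu_n/\mu_n$ after a success, and $(1-\nu_n)/(1-\mu_n)$ after a failure. This and joint convexity give
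$$\mathbb E^n\sqrt{W_{n+1}}=\sqrt{W_n}\big(1-\tfrac12h^2(\nu_n,\mu_n)\big),\qquad W_nh^2(\nu_n,\mu_n)\le I_n.\tag{14}$$

Let $\tau$ be the first informative time $n\ge m+x$, and let $E=\{\tau<\min(N,\rho)\}$. On $E$, (13) gives $W_\tau\ge4\lambda$. On this event, let $\sigma$ be the first $n\ge\tau$ at which $n=N$, $n=\rho$, or $W_n\le\lambda/4$.

Consider the potential $\phi(v)=(\sqrt\lambda-\sqrt v)_+^2$. For $\tau\le n<\sigma$ there are two cases.

- If $W_n\ge4\lambda$, then (13) and (14) give $h^2(\nu_n,\mu_n)\le\varepsilon/4\le(1-\mu_n)/4$. So $1-\nu_n\ge(1-\mu_n)/4$, and hence $W_{n+1}\ge\lambda$. The potential stays at zero.

- If $\lambda/4<W_n<4\lambda$, then $I_n<G$. The function $\phi(v)+2\sqrt{\lambda v}$ is concave and $W_n$ is a martingale. Jensen's inequality and (14) give
$$\mathbb E^n\phi(W_{n+1})-\phi(W_n)\le\sqrt{\lambda W_n}\,h^2(\nu_n,\mu_n)\le\sqrt{\lambda/W_n}\;I_n\le2G.$$

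Let $B_x$ count the times $n<N$ with $I_n<G$ and $\lambda/4<W_n<4\lambda$. Summing the increments gives $\mathbb E[\phi(W_\sigma);E]\le2G\,\mathbb EB_x$. Since $\phi\ge\lambda/4$ on $[0,\lambda/4]$,
$$\mathbb P(E,\ W_\sigma\le\lambda/4)\le64\,\ell\,\mathbb EB_x/x.\tag{15}$$

*Step 4: Summing over scales.* Suppose that $N\ge4x$, $B<x$ and $\rho=\infty$. Then $[x,2x)$ and $[3x,4x)$ both contain informative times, so $E$ occurs. Consequently, either $W_\sigma\le\lambda/4$ or $W_N>\lambda/4$. By (12) and (15),
$$x\,\mathbb P(N\ge4x)\le x\,\mathbb P(B\ge x)+\frac{39\overline W}{\Lambda G}+64\ell\,\mathbb EB_x+x\,\mathbb P\Big(\frac{32\ell W_N}{G}\ge x\Big).$$

Sum over the powers of two $x\in[8\ell/\varepsilon^2,T]$, of which there are at most $\Lambda$. For every $z\ge0$ we have $\sum_xx\mathbf 1\{z\ge x\}\le2z$. A number lies in at most four of the intervals $(\lambda/4,4\lambda)$, so $\sum_xB_x\le4B$. Also, $\mathbb EW_N=W_0$ by optional stopping. Therefore
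$$\sum_xx\,\mathbb P(N\ge4x)\le C\ell\,\big(\mathbb EB+\overline W/G\big).$$
The lemma follows because $N\le64\ell/\varepsilon^2+8\sum_xx\mathbf 1\{N\ge4x\}$. $\blacksquare$

## C Proof of Proposition 5.2

Fix a round with $D_t\ge\varepsilon$, and drop the index $t$. Write $\bar\Delta=\Delta(\pi)$, $\bar g=g(\pi)$, $\bar R=\mathbb E_tR_*$ and $\kappa=10^{-5}$. Call an arm $a$

- *idle* if $u(a)<\varepsilon^2/(8K)$;
- *rich* if $s(a)\ge\kappa\,\varepsilon\,\Delta(a)/\sqrt K$.

**Lemma C.1.** *Assume $\max_b\mu(b)\ge\bar R/3$. Suppose that $\pi(a)>0$, that $\Delta(a)\ge\frac34\bar\Delta$, and that $a$ is not rich. Then $a$ is not idle, and neither is any arm $b$ with $\Delta(b)\le\frac34\Delta(a)$.*

**Proof of Proposition 5.2.** First consider rounds with $\max_b\mu(b)<\bar R/3$. Here $\bar\Delta\ge2\bar R/3$ and $\Delta(b)\le\bar R$, so (3) gives $g(b)\le2\bar g$ for every $b$. By joint convexity and (6),
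$$2K\bar g\ge\sum_bp(b)h^2\big(\mu(b|b),\mu(b)\big)\ge h^2\Big(\bar R,\sum_bp(b)\mu(b)\Big)\ge\frac{\bar R}6\ge\frac\varepsilon6.$$
Such rounds do not occur for interior priors. For other priors, (1) bounds their expected number by $12K\log(K)/\varepsilon\le12K/\varepsilon^2$.

In the remaining rounds, Lemma C.1 applies. The definition of richness gives
$$\sum_{a\text{ rich}}\pi(a)\Delta(a)\le \frac{\sqrt K\,s(\pi)}{\kappa\varepsilon}=:\Sigma.$$
Idle arms in the support with $\Delta(a)\ge\frac34\bar\Delta$ are rich, so their total probability is at most $\Sigma/\varepsilon$.

Let $\alpha$ be the total probability of idle arms with $\Delta(b)<\frac34\bar\Delta$. If $\alpha>0$, the lemma shows that every arm in the support with $\Delta(a)\ge\bar\Delta$ is rich. Thus
$$\frac{\alpha\varepsilon}4\le\sum_b\pi(b)\big(\bar\Delta-\Delta(b)\big)_+=\sum_a\pi(a)\big(\Delta(a)-\bar\Delta\big)_+\le\Sigma.$$
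An idle arm is therefore played with probability at most $5\Sigma/\varepsilon$. By (1), the expected sum of these probabilities is at most $10K/(\kappa\varepsilon^2)$. $\blacksquare$

**Proof of Lemma C.1.** Let $d=\Delta(a)\ge\varepsilon$. By (3), (2) and the hypotheses,
$$g(a)\ge\frac{2d\,\bar g}{3\bar\Delta}\ge\frac{d\varepsilon}K,\qquad s(a)<\frac{\kappa d\varepsilon}{\sqrt K}.\tag{16}$$
In particular $0<\mu(a)<1$.

For $i\ne a$, the indicator of $\{A_*=i\}$ is nonincreasing in $X_a$. Independence then implies $\mu(a|i)\le\mu(a)$, and so
$$\sum_{i\ne a}p(i)\,|\mu(a|i)-\mu(a)|=p(a)\big(\mu(a|a)-\mu(a)\big).\tag{17}$$
Since $g(a)>0$, this also shows that $p(a)>0$. Note that $\mu(b|a)\le\mu(a|a)$ for every $b$.

Write $h_i=h(\mu(a|i),\mu(a))$ and $k_i=\mathrm{kl}(\mu(a|i),\mu(a))$. Both ratios in (7) are at most $1/p(i)$, so $k_i\le(2+\log(1/p(i)))h_i^2$.

*Step 1: Discarding terms of $g(a)=\sum_ip(i)k_i$.* We have $z^{1/4}(2+\log(1/z))\le4$ on $(0,1]$. By (16), the terms with $p(i)<K^{-2}$ therefore sum to at most
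$$4s(a)/\sqrt K\le4\kappa g(a).$$
The terms with $h_i^4\ge\kappa d\varepsilon k_i$ sum to at most
$$s(a)^2/(\kappa d\varepsilon)\le\kappa g(a).$$
Discard both kinds.

For an interior prior, both ratios in (7) are at most $3$ in every term. For other priors, $\varepsilon\le(\log K)^{-2}$, and each remaining term satisfies
$$k_i^2\le16\log^2(K)\,h_i^4\le16\kappa d\,k_i .$$
Hence $h_i^2\le k_i\le16\kappa d$. Since $1-\mu(a)\ge d$, it follows that $1-\mu(a|i)\le3(1-\mu(a))$. The other ratio can exceed $3$ only for $i=a$.

In that exceptional case, (6) gives $\mu(a|a)\le96\kappa d\le d/12$. An arm $b$ of largest posterior mean has $\mu(b)\ge\bar R/3\ge d/3$ and $\mu(b|a)\le d/12$. By (4),
$$g(a)\ge g(b)\ge p(a)\big(\sqrt{d/3}-\sqrt{d/12}\big)^2=p(a)d/12.$$
So $p(a)k_a\le192\kappa g(a)$, and we discard this term too.

We have discarded at most $197\kappa g(a)\le g(a)/2$. Each index in the remaining set $\mathcal N$ has $k_i\le4h_i^2$ by (7). Since it also has $h_i^4<\kappa d\varepsilon k_i$, it satisfies $h_i\le r:=2\sqrt{\kappa d\varepsilon}$. Moreover,
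$$g(a)\le8\sum_{i\in\mathcal N}p(i)h_i^2\le8u(a).\tag{18}$$
By (16), $a$ is not idle.

*Step 2: Arms with smaller regret.* Put $v=\sqrt{\mu(a)(1-\mu(a))}$. For $i\in\mathcal N$, (5) gives
$$h_i^2\le|\mu(a|i)-\mu(a)|\,\min\{r/v,\,2\}.$$
Considering each of the two squares in $h_a^2$ separately gives
$$\mu(a|a)-\mu(a)\le2h_a\min\big\{\sqrt{\mu(a)},\sqrt{1-\mu(a)}\big\}+h_a^2\le3vh_a+h_a^2.$$
Combining these bounds with (17) and (18),
$$g(a)\le8p(a)\big(h_a^2+3rh_a+2h_a^2\big)\le48\,p(a)\max\{r,h_a\}^2.$$

If $h_a>r$, then (16) gives
$$g(a)\le48p(a)h_a^4/r^2\le48s(a)^2/r^2\le12\kappa g(a),$$
which is impossible. So $h_a\le r$. It follows that $g(a)\le192\kappa\,p(a)d^2$ and, by (5), that $\mu(a|a)\le\mu(a)+d/8$.

Now let $\Delta(b)\le\frac34d$. Then $\mu(b)\ge\mu(a)+d/4\ge\mu(b|a)+d/8$, and so
$$u(b)\ge p(a)d^2/64\ge g(a)\ge\varepsilon^2/K.$$
Thus $b$ is not idle. $\blacksquare$

## D Proof of the Lower Bound

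We work in Example 4.1. Here $o(1)$ refers to $K\to\infty$, uniformly in $T$ and in the policy. Since $MJ=K^{o(1)}$, we have $\delta_1/\varepsilon=o(1)$. Also $\varepsilon\le1/4$, so the prior is interior. For large $K$ we have $\omega_1\ge1/2$, and the probability that some long shot is high lies in $[1/3,2/3]$.

The following lemma is a Bayesian form of the argument in [5]; see also [1].

**Lemma D.1.** *Under any policy, the probability that $\mathbb P_t(b\text{ is top})>1/2$ for some decoy $b$ and some $t\le T$ is at most $1/10+o(1)$.*

**Proof of Theorem 3.2.** Suppose first that $T\ge K\log\log K$. For a decoy $b$, let $\gamma_b=1/2-\theta_b$. The martingale
$$S_t=\sum_{b\text{ decoy}}\mathbb E_t[\gamma_b^{-2};\,\gamma_b>0]$$
starts at $M\sum_j\omega_j/\delta_j^2=S$. Consider the event that, for all $t<T$:

1. every decoy has $\mathbb P_t(b\text{ is top})\le1/2$;
2. $S_t\le10S$;
3. $\mathbb P_t(\text{no decoy is top})\le1/2$.

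By Lemma D.1 and Ville's inequality, this event fails with probability at most $\frac1{10}+\frac1{10}+2e^{-3}+o(1)<\frac12$. We claim that no long shot is played on it.

Otherwise, let $t$ be the first round in which a long shot $a$ is played. Until then, all long shots retain their priors. By (5) and Jensen's inequality,
$$g_t(a)\le\frac{\operatorname{Var}(\theta_a)}{3/16}\le\frac{22\varepsilon^2}K.$$
Every decoy $b$ has a larger posterior mean than $a$, so (4) gives $g_t(b)\le22\varepsilon^2/K$.

Because of the known arm, a decoy is optimal only if it is top. Thus $\mu_t(b|b)=1/2$, and Pinsker's inequality gives $g_t(b)\ge2p_t(b)(\mathbb E_t\gamma_b)^2$. Condition 1 and Hölder's inequality give
$$\tfrac18\le\mathbb P_t(\gamma_b>0)^3\le(\mathbb E_t\gamma_b)^2\,\mathbb E_t[\gamma_b^{-2};\gamma_b>0].$$
Combining these bounds with condition 2,
$$\sum_{b\text{ decoy}}p_t(b)\le\frac{88\varepsilon^2}KS_t\le\frac{880}{6000}<\frac16.$$
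However, a decoy is optimal whenever some decoy is top and no long shot is high. By independence and condition 3, this has posterior probability at least $\frac12\cdot\frac13$. The contradiction proves the claim.

If no long shot is played up to and including round $t$, then
$$\Delta_t(A_t)\ge\varepsilon\,\mathbb P_t(\text{some long shot is high})\ge\varepsilon/3.$$
Hence $\mathrm{Regret}(T',\pi^{\mathrm{NDS}})\ge\varepsilon T'/6$ for all $T'\le T$. Since $\varepsilon\ge c\sqrt{K\log\log(K)/T}$, the theorem follows in this case.

For shorter horizons, use the prior built for the horizon $\lceil K\log\log K\rceil$. Its $\varepsilon$ is bounded below by a positive constant. $\blacksquare$

**Proof of Lemma D.1.** Fix a decoy, and let $N$ be the number of its plays in the $T$ rounds. Let $\tau$ be the first $n$ with $\mathbb P(\text{top}\mid\mathcal F_n)>1/2$. Write $P^0$ for the law given that the decoy is top, and $P^j$ for the law given that its mean is $1/2-\delta_j$. Conditioning on $\mathcal F_\tau$ gives
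$$\mathbb P(\tau\le N)\le\frac6MP^0(\tau\le N),\qquad P^J(\tau<\infty)\le\frac{\mathbb P(\tau<\infty)}{\omega_J}\le\frac6{M\omega_J}\le\frac{12}{J^2}.\tag{19}$$

Put $m_0=0$ and $m_j=\log(J)/(8\delta_j^2)$. On $\mathcal F_n$, the likelihood ratio $dP^j/dP^0$ has second moment $(1+4\delta_j^2)^n$ under $P^0$. For $n\le m_j$, this is at most $\sqrt J$. For $n\le m_{j-1}$, it is at most $J^{1/(2J^2)}=1+o(1)$, so the two laws are then within total variation distance $o(1)$.

Let $v=P^0(N>m_{J-1})$ and $r_j=P^0(m_{j-1}<N\le m_j)$. The total variation bound and Cauchy–Schwarz give, for $1\le j\le J$,
$$P^j(N>m_j)=P^j(N>m_{j-1})-P^j(m_{j-1}<N\le m_j)\ge v-o(1)-J^{1/4}\sqrt{r_j}.$$
Since $\sum_jr_j\le1$, the last term has average at most $J^{-1/4}$ over $j$. Also $\omega_jm_j=60T/(MJ)$ for every $j$. Therefore
$$\mathbb EN\ge\sum_j\omega_jm_jP^j(N>m_j)\ge\frac{60T}M\big(v-o(1)\big).$$

The total variation bound and (19) also give $P^0(\tau\le m_{J-1})=o(1)$. Hence
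$$P^0(\tau\le N)\le v+o(1)\le\frac{M\,\mathbb EN}{60T}+o(1).$$
Insert this into the first inequality of (19), and sum over the $M$ decoys. Their plays total at most $T$, so the sum is at most $1/10+o(1)$. $\blacksquare$

## E Proof of Proposition 6.2

Consider a round $t<K/(2\eta)$ before which only decoys have been played, and all rewards have been zero.

Each arm has posterior probability at most $1/K$ of having its larger mean. Some decoy $b$ has been played at most $1/\eta$ times. For this decoy, that probability is at least $(1-\eta)^{1/\eta}/K\ge1/(4K)$. Hence
$$p_t(b)\ge\frac{(1-1/K)^{K-1}}{4K}\ge\frac1{12K}.$$
Since $\mu_t(b|b)=\eta$ and $\mu_t(b)\le\eta/K$,
$$g_t(b)\ge\frac{\eta(\log K-1)}{12K}=(2-o(1))\frac{\log\log K}K.$$

For a long shot $a$, the gain is at most the mutual information between $\theta_a$ and its reward. Thus
$$g_t(a)\le\mathbb E\,\mathrm{kl}(\theta_a,\eta/2)=\frac{\log(2/\eta)}K\le\frac{\log\log K}K.$$

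All posterior means are $o(1)$, while $\mathbb E_tR_*\ge1/3$. So all arms have the same regret up to a factor $1+o(1)$. By (3), every arm in the support of $\pi_t$ has gain at least $(1-o(1))g_t(b)$. For large $K$, no long shot is in the support.

Finally, consider the event that all decoys have mean $0$ and some long shot has mean $1$. Its probability tends to $e^{-1/2}(1-e^{-1/2})>1/5$. On this event, induction shows that only decoys are played for $t<K/(2\eta)$, and each such round has regret $1$. $\blacksquare$
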